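# Shapes From Pixels by an Exact Convex Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the binary shapes that reproduce a given digital image, one of least perimeter is a natural reconstruction, but finding it is a non-convex problem. Fatemi, Amini, Baboulaz and Vetterli stated that total variation minimization solves it under a condition called reducibility. They interpreted this condition as a sampling density requirement and conjectured that the solution is unique. We prove an exact convex reformulation, together with uniqueness, for the box sampling kernel. The convex program has one real variable per gray pixel, and the hypothesis is a local test on the pixel values. For a shape with inner and outer tangent discs of radius $r$ and a sampling period $T\le r/30$, the test succeeds for all but a fraction $O(T)$ of the grid positions. The error is then $O(T^2)$, and $O(T^3)$ if the curvature is Lipschitz. A new program is necessary: reducibility does not imply the stated equivalence, and total variation minimization fails on almost every disc at every density. For overlapping spline kernels, we prove that the original relaxation is asymptotically exact.

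## I. Introduction

A camera records a scene through finitely many local averages. When the scene is a binary shape, the pixels along its outline take gray values, and these values locate the outline far more precisely than the pixel size suggests. One way to use them is to seek the shape of least perimeter that reproduces all the pixels. We call this non-convex problem $(P_0)$.

Fatemi et al. [1] relax $(P_0)$ to the minimization of total variation (TV) over non-negative images, denoted $(P_1)$. Their main theorem [1, Theorem 2] states that, for *reducible* data, every solution of $(P_0)$ solves $(P_1)$, and one of these shapes contains all the others. They conjecture that both problems then have the same unique solution. Reducibility involves a Cheeger problem for every convex combination of the sampling kernels. Its link to the sampling density is illustrated in [1] by examples, without proof.

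In this paper, we give an explicit density at which the minimum-perimeter shape is unique and is obtained exactly by convex optimization.

### A. Related Works

Exact recovery of shapes is known for parametric models, such as algebraic boundaries [2]. For TV regularization, De Castro, Duval and Petit [3] prove stable recovery of piecewise constant images, assuming a non-degenerate dual certificate and a $C^1$ kernel. Holler and Wirth [4] obtain exact recovery for anisotropic TV and axis-parallel edges. These results do not solve $(P_0)$ for general smooth shapes.

Box samples are also known as volume fractions, and there is a large literature on fitting interfaces to them. Puckett [5] proves second-order accuracy for a piecewise linear fit. Cohen et al. [6], [7] analyze local fits of second and higher order, and Liu, Weiss and Yao [8] use circles and cusps. These methods do not minimize the perimeter. The closest formulation to ours is that of Dumas et al. [9]. They take the points where the interface crosses the cell sides as unknowns, optimize a polygon by dynamic programming, and correct the volumes afterwards. We use the same unknowns. To our knowledge, the convexity, exactness and uniqueness proved below are new.

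### B. Contributions

1. For the box kernel, we replace reducibility by a local test on the pixel values. When it holds, $(P_0)$ has a unique solution among all sets of finite perimeter. This solution is given by a finite-dimensional convex program, with no discretization error (Theorem 1).
2. We derive the test from the density $T\le r/30$ for grids in general position, and we bound the reconstruction error (Theorem 2). Some condition on the grid position is necessary for uniqueness.
3. We show that Theorem 2 of [1] and its accompanying conjecture fail as stated. No density requirement can repair them (Proposition 1).
4. For overlapping kernels such as the bilinear and biquadratic B-splines, we prove that $(P_0)$ and $(P_1)$ agree up to explicit powers of $T$, without reducibility (Theorem 3). We do not claim exactness for these kernels.

### C. Organization of the paper

Section II fixes the notation, and Section III treats a single pixel. Section IV contains the main theorem and the density requirement. Section V returns to the TV relaxation, and Section VI concludes. Two lemmas are proved in the appendices.

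## II. Problem Definition

Images are supported in a square $\Omega$ and extended by zero. Perimeter and total variation are computed in $\mathbb R^2$, and sets that differ by a null set are identified. We write $|\cdot|$ for the area of a region or the length of a curve.

Given kernels $f_k$ and data $\mathbf D=(d_k)$, an image $I$ is *consistent* if $\int If_k=d_k$ for all $k$. The problems of [1] are
$$\min\{\operatorname{Per}(E):\ \chi_E\text{ is consistent}\},\tag{$P_0$}$$
$$\min\{TV(I):\ I\ge0,\ I\text{ is consistent}\}.\tag{$P_1$}$$

Except in Section V-B, we use the box kernel $f_k=T^{-2}\chi_{Q_k}$. The pixels $Q_k$ are the closed squares of a grid of period $T$ that tiles $\Omega$, and pixels outside $\Omega$ have value $0$. This also covers finite combinations of grid shifts of the box when all samples are recorded, since a nonzero finite convolution is injective on finitely supported sequences. We take $T=1$ unless $T$ is displayed.

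A pixel is *saturated* if $d_k\in\{0,1\}$ and *gray* if $0<d_k<1$. A *gate* is a side shared by two gray pixels.

**Definition 1.** The image $\mathbf D$ is *thin* if the following hold.

1. Every grid vertex lies on a saturated pixel, and all saturated pixels at that vertex have the same value. This value is the *color* of the vertex.
2. Every gray pixel has exactly two gates, and the endpoints of each gate have different colors.

The gray pixels of a thin image form closed chains one pixel wide. A gray pixel is *straight* if its gates are opposite. Otherwise it is a *corner pixel*, and the common endpoint of its gates is its *apex*.

If two corner pixels share a gate, their apexes are at opposite ends of it. Indeed, a common apex would be surrounded by four gray pixels.

We use four classical facts [10], [11]. The perimeter of a segment is understood as twice its length.

- **Brunn–Minkowski.** For compact convex $K,K'\subset\mathbb R^2$ and $0<\theta<1$, let $K_\theta=(1-\theta)K+\theta K'$. Then $\operatorname{Per}(K_\theta)$ is affine in $\theta$, and $|K_\theta|^{1/2}\ge(1-\theta)|K|^{1/2}+\theta|K'|^{1/2}$. If $|K|=|K'|>0$, equality holds only for translates.
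- **Convex hulls.** Perimeter is strictly increasing under inclusion of compact convex sets. A closed curve is at least as long as the perimeter of its convex hull. If equality holds and the hull has interior, the curve runs once around its boundary.
- **Dido.** Among curves with given endpoints and a given nonzero signed area against their chord, the shortest are exactly the circular arcs.
- **Steiner.** Symmetrizing the vertical slices of a set does not increase its perimeter. Equality requires almost every slice to be an interval.

## III. Shortest Cuts of a Pixel

Let $\mathbf D$ be thin, with set of gates $\mathcal G$. A vector $t\in[0,1]^{\mathcal G}$ places a *crossing point* on each gate $e$, at distance $t_e$ from its endpoint of color 1.

The two crossing points of a gray pixel $Q_k$ split its boundary into closed arcs $C_k^0(t)$ and $C_k^1(t)$, where $C_k^i$ passes through the vertices of color $i$. Consider a rectifiable curve in $Q_k$ that joins the crossing points. Close it with $C_k^1$, and say that it *encloses* the points of odd winding number. Define
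$$\ell_k(t)=\text{the least length of such a curve enclosing area }d_k .$$
This function depends on two coordinates of $t$. It equals the length of a circular arc whenever the arc of the required area stays in the pixel.

**Lemma 1.**

(a) There is a unique shortest curve $\gamma_k(t)$, up to parametrization. It is an arc of the boundary of a convex subset of $Q_k$, which is either the enclosed region $R_k(t)$ or its complement. In particular, $\ell_k\le4$.

(b) The function $\ell_k$ is convex, and it is 1-Lipschitz in each variable.

(c) If $\ell_k$ is affine on the segment $[t,t']$, then $R_k(t)=R_k(t')$.

**Proof.** We omit $k$ and put $A^1=d$, $A^0=1-d$. For $i=0,1$, let
$$m^i(t)=\min\{\operatorname{Per}(K):\ K\text{ compact convex},\ C^i(t)\subset K\subset Q,\ |K|\ge A^i\}-|C^i(t)|.$$
The minimum exists by compactness. If $\beta$ is an admissible curve, the convex hull of $\beta\cup C^i$ contains the enclosed set for $i=1$ and its complement for $i=0$. Hence $|\beta|\ge m^i$ for both $i$.

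(a) Let $\ell^\circ(t)$ be the length of the chord between the crossing points, and let $\Pi^i$ be the convex hull of $C^i$. Then $|\Pi^0|+|\Pi^1|=1$. Moreover $m^i\ge\ell^\circ$, with equality exactly when $|\Pi^i|\ge A^i$. If $|\Pi^1|=d$, the chord is the unique shortest curve.

Otherwise, $|\Pi^i|<A^i$ for exactly one $i$. A minimizer $K$ for this $i$ has area exactly $A^i$, since otherwise $(1-\theta)K+\theta\Pi^i$ would be better for small $\theta$.

The average of two minimizers is a minimizer, so by Brunn–Minkowski they are translates. Two translates that lie in $Q$ and contain the same vertex of $Q$ coincide. Thus $K$ is unique.

The arc of $\partial K$ complementary to $C^i$ is admissible and has length $m^i$. Any admissible curve of this length, closed with $C^i$, has hull $K$ and length $\operatorname{Per}(K)$, so it is the same arc. In all cases,
$$\ell=\max(m^0,m^1).\tag{1}$$

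(b) Let $K,K'$ be minimizers for $m^i(t),m^i(t')$. The set $K_\theta\subset Q$ contains the vertices of color $i$ and the crossing points of $(1-\theta)t+\theta t'$. Its area is at least $A^i$. Both its perimeter and $|C^i|$ are affine in $\theta$. Hence $m^i$ is convex, and so is $\ell$. The Lipschitz bound follows by appending a segment of a gate to a curve.

(c) Let $t''$ be the midpoint. Suppose first that $\ell(t'')=m^i(t'')>\ell^\circ(t'')$. Then all inequalities in
$$m^i(t'')\le\tfrac12\big(m^i(t)+m^i(t')\big)\le\tfrac12\big(\ell(t)+\ell(t')\big)$$
are equalities. So $K_{1/2}$ is the minimizer at $t''$ and has area $A^i$. Therefore $|K|=|K'|=A^i$, and $K=K'$ as in (a). Since $m^i=\ell$ at $t$ and $t'$, this set is the part of color $i$ for both shortest curves.

Suppose instead that $\ell(t'')=\ell^\circ(t'')$. The same inequalities for $\ell^\circ$ show that both shortest curves are chords, with the same direction. They cut off the same area on the same side, so they coincide. ∎

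## IV. Consistent Shape Recovery

By Lemma 1, the program
$$\min_{t\in[0,1]^{\mathcal G}}\ L(t),\qquad L(t)=\sum_{Q_k\text{ gray}}\ell_k(t),\tag{$P_2$}$$
is convex. It has as many variables as there are gray pixels.

Let $E(t)$ be the union of the regions $R_k(t)$ and the pixels of value 1. This shape is consistent. Away from the curves $\gamma_k(t)$, the colors agree across every pixel side, so
$$\operatorname{Per}(E(t))\le L(t).\tag{2}$$
A general consistent set may have islands and holes, and may cross a gate many times. We must show that none of this lowers the perimeter.

### A. Theoretical Results

Let $e$ be a gate of a corner pixel. We assign an *active color* at $e$ to each of the two pixels sharing it. In the corner pixel it is the color of the apex, and in the neighbor it is the opposite color. This is unambiguous when both are corner pixels, because their apexes have different colors.

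Let $A$ and $A'$ be the areas that the data prescribe for the active colors in the two pixels. Thus each is of the form $d_k$ or $1-d_k$. Put
$$w_e=\big(\sqrt A+\sqrt{A'}\big)^2 .$$

**Definition 2.** A thin image is *resolved* if the gates $e,e'$ of every corner pixel satisfy
$$\min(w_e,w_{e'})<\frac\pi8\qquad\text{or}\qquad\max(w_e,w_{e'})<\frac\pi4 .$$

Each test involves three pixel values. It succeeds whenever $w_ew_{e'}<\pi^2/32\approx0.308$, while a straight edge gives $w_ew_{e'}\le1/4$.

**Theorem 1.** *Let $\mathbf D$ be resolved. Then $(P_0)$ has exactly one solution $E^*$ among all sets of finite perimeter. For every minimizer $t^*$ of the convex program $(P_2)$,*
$$E^*=E(t^*)\qquad\text{and}\qquad\operatorname{Per}(E^*)=L(t^*).$$

The proof uses multipliers to decouple the pixels. Fix a minimizer $t^*$. Extend $\ell_k$ to $\mathbb R^2$ as $\min_{s\in[0,1]^2}\{\ell_k(s)+\|t-s\|_1\}$. The extension is convex and 1-Lipschitz in each variable. It does not increase under projection onto $[0,1]^2$, so $t^*$ minimizes the extended sum on $\mathbb R^{\mathcal G}$.

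The sum rule for subgradients now gives numbers $\lambda_{k,e}\in[-1,1]$ with two properties. First, $\lambda_{k,e}+\lambda_{j,e}=0$ when $Q_k$ and $Q_j$ share $e$. Second, $t^*$ minimizes each of the functions
$$\Phi_k(t)=\ell_k(t)-\sum_{e\subset Q_k}\lambda_{k,e}t_e .$$
By Lemma 1(c), all minimizers of $\Phi_k$ in $[0,1]^2$ give the same region $R_k(t^*)$.

At a gate $e$ of a corner pixel, it is convenient to use the active colors. The *leg* of either adjacent pixel is the length of the part of $e$ with its active color, namely $t_e$ or $1-t_e$. The two legs sum to 1. When $\Phi_k$ is written in terms of the leg $a$, its linear term is $-\sigma_ea$, up to a constant. The number $\sigma_e\in[-1,1]$ is the same on both sides of $e$.

We need two lemmas, which are proved in the appendices.

**Lemma 2.** Suppose $\sigma_e<0$. Let $Q_k$ be either pixel at $e$, let $A$ be the area of its active color, and let $a$ be its leg at a minimizer of $\Phi_k$.

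(a) We have $a<1$.

(b) Suppose $A<\pi/4$, and put $\rho=2\sqrt{A/\pi}$. Then $a\le\sqrt2\rho$. If $a>\rho$, then $Q_k$ is a corner pixel whose other leg is less than $\rho$.

For a consistent set $E$ of finite perimeter, let $P_k$ be the part of its perimeter carried by $Q_k$ with the two gates removed. Let $\tau_{k,e}$ be the length of the trace of $E$ on $e$, taken from inside $Q_k$.

**Lemma 3.** Suppose $Q_k$ is straight, or is a corner pixel with $\sigma_e\ge0$ on at least one gate. Then
$$P_k-\sum_{e\subset Q_k}\lambda_{k,e}\tau_{k,e}\ge\Phi_k(t^*).\tag{3}$$
If equality holds, then:

(a) some minimizer of $\Phi_k$ has legs at least as long as the corresponding traces of the active colors;

(b) either $E\cap Q_k=R_k(t^*)$, or $Q_k$ is a corner pixel whose active color has zero trace on a gate with $\sigma_e<0$.

**Proof of Theorem 1.**

*Step 1: Lemma 3 applies to every gray pixel.* Call a corner pixel *bad* if $\sigma_e<0$ on both of its gates. We show that there are no bad pixels. All legs in this step are evaluated at $t^*$.

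Consider a gate with $\sigma_e<0$ and $w_e<\pi/4$. Let $a,a'$ be its two legs, and let $\rho,\rho'$ be the corresponding numbers in Lemma 2. Then
$$1=a+a'\le\sqrt2(\rho+\rho')=\sqrt{8w_e/\pi}.$$
So $\sigma_e<0$ always implies $w_e\ge\pi/8$. By Definition 2, both gates of a bad pixel must then have $w_e<\pi/4$, which means $\rho+\rho'<1$.

Suppose a bad pixel exists, and let $e$ be one of its gates. One of the two pixels at $e$ has $a>\rho$. By Lemma 2, it is a corner pixel, and its leg $b$ on its other gate $e'$ satisfies $b<\rho<a$.

The function $\ell_k$ of a corner pixel is symmetric in the two legs. Comparing $\Phi_k$ at $(a,b)$ and $(b,a)$ gives
$$(\sigma_e-\sigma_{e'})(a-b)\ge0 .$$
Thus $\sigma_{e'}\le\sigma_e<0$, and this pixel is bad. The next pixel, across $e'$, has leg $1-b>1-\rho>\rho''$, where $\rho''$ is its own value of $\rho$. The same argument therefore applies to it.

We obtain an infinite chain of corner pixels. Consecutive apexes are at opposite ends of the common gate, so the chain turns left and right alternately. It is a monotone staircase and must leave $\Omega$, which is a contradiction.

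*Step 2: optimality.* Let $E$ be consistent, and let $J_e$ be its perimeter on the gate $e=Q_k\cap Q_j$. Then
$$J_e\ge|\tau_{k,e}-\tau_{j,e}|\ge-\lambda_{k,e}\tau_{k,e}-\lambda_{j,e}\tau_{j,e}.\tag{4}$$
Adding (3) and (4), we obtain
$$\operatorname{Per}(E)=\sum_kP_k+\sum_eJ_e\ge\sum_k\Phi_k(t^*)=L(t^*).$$
By (2), $E(t^*)$ solves $(P_0)$ and has perimeter $L(t^*)$.

*Step 3: uniqueness.* If $E$ solves $(P_0)$, then (3) and (4) are equalities everywhere. Suppose the second alternative of Lemma 3(b) occurs at a gate $e$. Let $\alpha$ be the length of the trace of the neighbor's active color on $e$. Equality in (4) reads $1-\alpha=\sigma_e(1-\alpha)$, so $\alpha=1$.

By Lemma 3(a), the neighbor has a minimizer with leg 1. This contradicts Lemma 2(a). Hence $E\cap Q_k=R_k(t^*)$ in every gray pixel. ∎

### B. The Sampling Density Requirement

A shape $S\subset\Omega$ is *$r$-regular* if each boundary point is touched by an open disc of radius $r$ inside $S$ and by another outside $S$. Its boundary then consists of finitely many $C^{1,1}$ closed curves. The outer normal satisfies
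$$|\nu(x)-\nu(y)|\le|x-y|/r\qquad(x,y\in\partial S).\tag{5}$$
Indeed, inner and outer discs are disjoint, so $|x-y\pm r(\nu(x)+\nu(y))|\ge2r$. Adding the two squared inequalities gives (5).

Let $\delta$ be the signed distance to $\partial S$, positive outside. Where $|\delta|<r$, its Hessian exists almost everywhere, has rank at most one, and has norm at most $1/(r-|\delta|)$. We measure the variation of the curvature within a pixel by
$$\omega=\max_{Q_k\text{ gray}}\ \min_{c\in\mathbb R}\|\Delta\delta-c\|_{L^\infty(Q_k)} .$$
For $T\le r/30$, we have $\omega\le1.05/r$. If the curvature is Lipschitz, then $\omega=O(T)$.

**Definition 3.** The grid is *transversal* to $S$ if $\partial S$ contains no grid vertex, and $|\nu\cdot v|>\sqrt5\,T/r$ wherever $\partial S$ meets a grid line with unit direction $v$.

**Theorem 2.** *Let $\mathbf D$ consist of the box samples of an $r$-regular shape $S$, with $T\le r/30$.*

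*(a) If $\mathbf D$ is thin, then it is resolved.*

*(b) If the grid is transversal, then $\mathbf D$ is resolved, and the shape $E^*$ of Theorem 1 satisfies*
$$|E^*\triangle S|\le12\,\omega T^2\operatorname{Per}(S),\qquad 0\le\operatorname{Per}(S)-\operatorname{Per}(E^*)\le12\,\omega^2T^2\operatorname{Per}(S).$$

*(c) A grid with uniformly random orientation and offset is transversal with probability at least $1-4T\operatorname{Per}(S)/r^2$.*

In (c), $\Omega$ can be any square of pixels that contains $S$.

**Proof.** We scale to $T=1$.

*Part (a).* Let $[0,1]^2$ be a corner pixel with apex at the origin. After exchanging colors if necessary, the apex has color 1. Put $U=[0,1]\times[-1,1]$ and $U'=[-1,1]\times[0,1]$. Let $w$ and $w'$ be the values of $w_e$ on the bottom and left gates.

Suppose that $|\nu_1|\le s|\nu_2|$ on $\partial S\cap U$, for some $s\le\pi/2$. By (5), $\nu_2$ has constant sign there. The sign is positive, because the pixel above $U$ has value 0. Hence $S\cap U$ is the subgraph of an $s$-Lipschitz function $u:[0,1]\to[-1,1]$.

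The areas $A=\int u_+$ and $A'=\int u_-$ are both positive. So every component of $\{u\ne0\}$ has an endpoint at which $u$ vanishes. It follows that
$$A\le\tfrac s2|\{u>0\}|^2,\qquad A'\le\tfrac s2|\{u<0\}|^2,\qquad w\le s/2 .$$
The same reasoning applies to $U'$ with the axes exchanged.

If Definition 2 fails at this pixel, we may assume $w\ge\pi/8$ and $w'\ge\pi/4$. Then some boundary point in $U$ has $|\nu_1|\ge\frac\pi4|\nu_2|$, and some boundary point in $U'$ has $|\nu_2|\ge\frac\pi2|\nu_1|$. The angle between these normals is at least
$$\arctan(\pi/4)-\arctan(2/\pi)>0.0988 .$$
Their distance therefore exceeds $0.098$. But (5) bounds it by $2\sqrt2/30<0.095$, a contradiction.

*Part (b), thinness.* Color the vertices by $\chi_S$. Consecutive crossings of a grid line by $\partial S$ have opposite signs of $\nu\cdot v$. By (5) and transversality, they are more than 2 apart. So a side is crossed exactly when its endpoints have different colors. It is then crossed once and is a gate.

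An uncrossed side is not a gate. To see this, assume that it is horizontal and lies inside $S$, and that both adjacent pixels are gray. Moving vertically from the side, we find a boundary point above it with $\nu_2\ge0$ and one below it with $\nu_2\le0$. By (5), $|\nu_2|\le\sqrt5/r$ at all boundary points in these two pixels. So $\partial S$ avoids their vertical sides, and its height is strictly monotone in them. Followed downward from the upper point, it must meet the given side, a contradiction.

By (5), no component of $\partial S$ fits in a pixel. Every gray pixel thus has a positive, even number of crossed sides. It cannot have four, since two opposite sides would be crossed with opposite signs of $\nu\cdot v$, contrary to (5).

Finally, one of the two horizontal sides at each vertex is uncrossed, so the vertex lies on a saturated pixel. Every saturated pixel at that vertex has the value of $\chi_S$ there. Hence $\mathbf D$ is thin, and it is resolved by (a).

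*Part (b), error.* We first show that each curve $\gamma_k=\gamma_k(t^*)$ meets $\partial S$. Otherwise, up to exchanging colors, it lies in the interior of $S$. So does $C_k^1$, because each gate is crossed only once and the other sides are not crossed. No component of $\partial S$ fits in a pixel, so $R_k\subset S$. But $S$ also contains a neighborhood of $\gamma_k$, which gives the contradiction $|S\cap Q_k|>|R_k|$.

Put $X=|E^*\triangle S|$ and $z=\nabla\delta$. Let $f$ be the restriction of $\delta$ to the curves $\gamma_k$, parametrized by arclength. Since (2) is an equality at $t^*$, these curves cover the reduced boundary of $E^*$ once, up to null sets. Along them,
$$z\cdot\nu_{E^*}\le\sqrt{1-f'^2}\le1-f'^2/2 .$$
The function $\chi_{E^*}-\chi_S$ is supported in the gray pixels and has mean zero on each. The divergence theorem gives
$$\operatorname{Per}(E^*)-\frac12\int f'^2\ \ge\ \operatorname{Per}(S)+\int(\chi_{E^*}-\chi_S)\Delta\delta\ \ge\ \operatorname{Per}(S)-\omega X.\tag{6}$$
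As $\operatorname{Per}(E^*)\le\operatorname{Per}(S)$, we get $\int f'^2\le2\omega X$.

Since $f$ vanishes somewhere on $\gamma_k$, we have $\int_{\gamma_k}|f|\le(\ell_k^3/3)^{1/2}(\int_{\gamma_k}f'^2)^{1/2}$. Using $\ell_k\le4$ and the Cauchy–Schwarz inequality,
$$\int|f|\le\frac4{\sqrt3}\big(2\omega X\operatorname{Per}(S)\big)^{1/2}.$$

Starting from almost any point of $E^*\triangle S$ and moving away from $\partial S$ along the normal, we meet some $\gamma_k$. So $E^*\triangle S$ is covered by the maps
$$(s,\theta)\mapsto\gamma_k(s)-\theta f(s)\,z(\gamma_k(s)),\qquad0\le\theta\le1 .$$
Their Jacobians are at most $|f|\,r/(r-\sqrt2)\le1.05|f|$. Thus $X\le1.05\int|f|$, and
$$X\le\tfrac{32}3(1.05)^2\,\omega\operatorname{Per}(S)\le12\,\omega\operatorname{Per}(S).$$
The perimeter bound follows from (6).

*Part (c).* With probability one, no vertex lies on $\partial S$. Put $\varepsilon=\sqrt5/r$ and fix a line direction $v$. By the area formula, the expected number of intersections with $|\nu\cdot v|\le\varepsilon$ is
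$$\int_{\partial S}|\nu\cdot v|\,\mathbf 1_{\{|\nu\cdot v|\le\varepsilon\}}\,ds .$$
Averaging over $v$ and adding the two line directions gives
$$\tfrac4\pi\big(1-\sqrt{1-\varepsilon^2}\big)\operatorname{Per}(S)\le4\operatorname{Per}(S)/r^2 .$$
This bounds the probability of failure. ∎

*Density alone cannot give uniqueness.* Take a smooth shape whose boundary follows a grid line for several pixels. Add an arbitrarily small smooth odd oscillation within one pixel side. This creates two gray pixels surrounded by saturated ones. One contains an area $A$ of color 1, and the other contains the same area of color 0. Their contribution to the perimeter is independent of the rest of the image.

For $|\sigma|<1$, a circular cap with contact angle $\arccos\sigma$ minimizes "free perimeter minus $\sigma$ times trace length" among subsets of a half-plane with given area [11, Ch. 19]. Choose $\sigma$ so that the cap of area $A$ has base $1/2$. If the two colors have traces of lengths $a$ and $a'$, the common side contributes at least $-\sigma(a+a'-1)$.

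Two such caps, placed on the two halves of this side, attain all these bounds in either order. Thus $(P_0)$ can have two solutions for arbitrarily small $T/r$.

## V. The Total Variation Relaxation

### A. The Box Kernel

In [1, Definition 4], data are reducible in particular when the following holds. For each nonzero pixel $k$, the maximal Cheeger solution for any convex combination of the *other* nonzero pixels' kernels has $k$th sample less than $d_k$.

Take two separated interior pixels with different values $d_1,d_2\in(0,\pi/4)$, and set all other pixels to zero. The Cheeger solution for either pixel vanishes on the other, so these data are reducible.

The solutions of $(P_0)$ are pairs of discs, placed anywhere in the two pixels. Their perimeter is $2\sqrt{\pi d_1}+2\sqrt{\pi d_2}$. The consistent image $d_1\chi_{Q_1}+d_2\chi_{Q_2}$ has the smaller total variation $4d_1+4d_2$. So [1, Theorem 2] and the uniqueness conjecture both fail.

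Allowing shapes of arbitrary amplitude does not help. A square has a unique Cheeger set [12], so the solution of $(P_1)$ takes two different nonzero values. The proof in [1] requires the maximal Cheeger solution to depend continuously on the weights of the combination. In this example, it jumps from one pixel to the other.

The failure persists for smooth shapes at any resolution.

**Proposition 1.** *Let $T>0$ be arbitrary. Let $S$ be a disc in the interior of $\Omega$ whose boundary contains no grid vertex and is tangent to no grid line. Then $\min(P_1)<\min(P_0)$, so no solution of $(P_1)$ is binary. This remains true if the constraint $I\le1$ is added.*

**Proof.** Write $S=B_R$, centered at the origin of polar coordinates. Every consistent set has area $\pi R^2$, so $\min(P_0)=2\pi R$ by the isoperimetric inequality.

The functions $v_k(\varrho)=|B_\varrho\cap Q_k|$ are smooth near $R$. For small $h>0$, put
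$$\varepsilon_k=v_k(R+h)+v_k(R-h)-2v_k(R).$$
These numbers are $O(h^2)$, vanish for saturated pixels, and sum to $2\pi h^2$.

For each gray pixel, fix a smooth function $\psi_k$ of the polar angle, with integral 1, supported where $\partial B_R$ is interior to $Q_k$. Let $S_h$ be the set whose radial function satisfies
$$\varrho^2=(R-h)^2-2\sum_k\varepsilon_k\psi_k .$$
For small $h$, we have $|S_h\cap Q_k|=v_k(R-h)-\varepsilon_k$. Hence $I_h=\frac12(\chi_{B_{R+h}}+\chi_{S_h})$ is consistent.

Since $\varrho=R-h-R^{-1}\sum_k\varepsilon_k\psi_k+O(h^3)$ and $\varrho'=O(h^2)$,
$$TV(I_h)\le\pi(R+h)+\tfrac12\operatorname{Per}(S_h)=2\pi R-\pi h^2/R+O(h^3)<2\pi R .\qquad∎$$

In contrast, $(P_2)$ recovers a disc exactly whenever its samples are resolved. The experiments on discs in [1] threshold the output at a finite resolution, so they do not conflict with Proposition 1.

### B. Overlapping Kernels

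Now let $f_k(x)=T^{-2}\phi(x/T-k)$, with samples recorded for all $k\in\mathbb Z^2$. Assume that $\phi\ge0$ is bounded and compactly supported, has integral 1, and satisfies the Strang–Fix conditions of order $n\ge2$. The bilinear and biquadratic B-splines have $n=2$ and $n=3$.

We use two standard consequences [13]. First, $\sum_kT^2f_k=1$. Second, there is a local linear operator $\mathcal P$, with values in the span of the $f_k$, such that
$$|h-\mathcal Ph|(x)\le CT^j\|h\|_{C^j(B(x,CT))},\qquad0\le j\le n .$$

**Theorem 3.** *Let $S$ be compactly contained in the interior of $\Omega$, with boundary of class $C^s$ for an integer $2\le s\le n$. For small $T$, every consistent $I\ge0$ with $TV(I)\le\operatorname{Per}(S)$ satisfies*
$$\|I-\chi_S\|_{L^1}\le CT^s,\qquad TV(I)\ge\operatorname{Per}(S)-CT^{2s-2},$$
*where $C$ depends only on $S$ and $\phi$. In particular, all solutions of $(P_0)$ and $(P_1)$ lie within $O(T^s)$ of each other in $L^1$, and the optimal values differ by $O(T^{2s-2})$.*

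**Proof.** Put $g=I-\chi_S$, $X=\|g\|_1$ and $Y=\|(I-1)_+\|_1$.

We begin with a Bregman distance estimate in the manner of [14]. Let $z=\psi(\delta)\nabla\delta$, where $0\le\psi\le1$ is a fixed smooth cutoff with small support and $\psi(0)=1$. Then $z\in C^{s-1}$. The measure $\mu=|DI|+z\cdot DI$ is non-negative, and its mass is
$$\|\mu\|=TV(I)-\operatorname{Per}(S)-\int g\operatorname{div}z .$$
By consistency, $\int g\,\mathcal P(\operatorname{div}z)=0$. Therefore
$$\|\mu\|+\operatorname{Per}(S)-TV(I)\le CT^{s-2}X.\tag{7}$$

Next we bound $Y$. Let the support of $\phi$ lie in the ball $B(0,W)$, and put $M=10(2W+1)$. For each $k$, choose a unit vector $v_0$ with $z(kT)=|z(kT)|v_0$. Choose $j\in\mathbb Z^2$ within distance 1 of $k-Mv_0$.

For $x\in\operatorname{supp}f_k$ and $y\in\operatorname{supp}f_j$, the direction $v$ of $x-y$ is within $1/5$ of $v_0$. For small $T$, any unit vector $\xi$ with $\xi\cdot v>0$ then satisfies $z\cdot\xi\ge-1/2$ on the ball $B_k=B(kT,2MT)$. Hence $(v\cdot DI)_+\le2\mu$ on $B_k$. Since $d_j\le1$,
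$$\int(I-1)_+f_k\le\iint\big(I(x)-I(y)\big)_+f_k(x)f_j(y)\,dx\,dy\le CT^{-1}\mu(B_k).$$
For the last inequality, fix $x-y$ and integrate $(v\cdot DI)_+$ along segments, using $f_kf_j\le CT^{-4}$. Multiplying by $T^2$ and summing over $k$ gives
$$Y\le CT\|\mu\|\le CT^{s-1}X.\tag{8}$$

Let $\Sigma=\{|\delta|\le2WT\}$. A kernel that is nonzero somewhere outside $\Sigma$ is supported on one side of $\partial S$. For such a kernel, consistency and $I\ge0$ give $\int|g|f_k\le2\int(I-1)_+f_k$. Thus $\int_{\Sigma^c}|g|\le2Y$.

Let $h$ be $\delta$ truncated at $\pm C_1T$, with $C_1$ a large constant. Then $|\mathcal Ph-\delta|\le CT^s$ on $\Sigma$, and $|\mathcal Ph|\le CT$ everywhere. Also $g\delta=|g||\delta|$, except at points of $S$ where $I>1$. From $\int g\,\mathcal Ph=0$ and (8), we obtain
$$\int_\Sigma|g||\delta|\le CT^sX+CTY\le C_2T^sX .$$
Split $\Sigma$ at $|\delta|=4C_2T^s$. On the inner part, whose area is $O(T^s)$, use $|g|\le1+(I-1)_+$. This gives
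$$X\le3Y+CT^s+X/4 .$$
By (8), $3Y\le X/4$ for small $T$. Hence $X\le CT^s$, and (7) gives the second estimate. ∎

## VI. Conclusion

For resolved box samples, the minimum-perimeter consistent shape is unique and is determined exactly by a convex program. The convexity comes from Minkowski averages of regions within each pixel. The TV relaxation averages intensities instead, and this can lower the cost even for a finely sampled disc. A period $T\le r/30$ suffices for our result on every transversal grid.

We have not optimized the constant 30. For general overlapping kernels, the existence of an exact convex reformulation remains open.

## Appendix A: Proof of Lemma 2

Take $Q_k=[0,1]^2$, with $e$ as the bottom side and the active color at the origin. One crossing point is $p=(a,0)$. The other is $(0,b)$ for a corner pixel and $(c,1)$ for a straight pixel. Keep the second point fixed, and let $g(a')$ be the value of $\ell_k$ when the leg on $e$ is $a'$. Minimality of $\Phi_k$ gives
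$$g(a')\ge g(a)+|\sigma_e|(a-a')\qquad(0\le a'\le a).\tag{9}$$

(a) Suppose $a=1$, and let $\eta>0$ be small. Let $q$ be the point of the shortest curve at arclength $\eta^{2/3}$ from $p$. Replace the part between $q$ and $p$ by the segment from $q$ to $(1-\eta,0)$.

Since $q_1\le1$, this segment has length at most $(\eta^{4/3}+\eta^2)^{1/2}$. The length therefore increases by at most $O(\eta^{4/3})$. The enclosed set changes only within distance $\eta^{2/3}$ of $p$, so its area changes by $O(\eta^{4/3})$.

For $i=0,1$, let $K^i$ be the convex hull of the new curve and the new arc $C^i$. Its area is at least $A^i-O(\eta^{4/3})$. Since $A^i<1$, Brunn–Minkowski gives $\theta=O(\eta^{4/3})$ such that $(1-\theta)K^i+\theta Q_k$ has area at least $A^i$. This set contains $K^i$, and its perimeter is larger by at most $4\theta$. By (1),
$$g(1-\eta)\le g(1)+O(\eta^{4/3}),$$
which contradicts (9).

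(b) Let $a_0$ minimize $g$ on $[0,1]$. By (9), $a\le a_0$, so it suffices to bound $a_0$. Note that $\rho<1$ and $2A=\pi\rho^2/2$.

*Corner pixel.* Reflect a shortest curve in the horizontal axis. The doubled curve joins $(0,b)$ to $(0,-b)$ and has signed area $2A$ against its chord. Consider the circular arc in $\{x\ge0\}$ with these endpoints and this area; it is a full circle if $b=0$. Let $(h,0)$ be its rightmost point. If its upper half lies in $Q_k$, Dido's theorem gives $a_0=h$.

If $b\ge\rho$, the circular segment is at most a half-disc. It contains the half-disc of radius $h$ centered at the origin, so $h\le\rho$. The upper half of the arc lies in $Q_k$, and $a_0\le\rho$.

If $b<\rho$, the segment is more than a half-disc, so its radius is at most $\rho$. It contains the disc with diameter $[0,h]\times\{0\}$, so $h\le\sqrt2\rho$. Either $h>1\ge a_0$, or the upper half of the arc lies in $Q_k$ and $a_0=h$. In both cases $a_0\le\sqrt2\rho$.

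*Straight pixel with $c<A$.* The doubled curve joins $(c,1)$ to $(c,-1)$, with signed area $2(A-c)\in(0,\pi/2)$ against its chord. The corresponding circular arc is less than a semicircle and has radius greater than 1. Let $(h,0)$ be its rightmost point.

The region between the vertical axis and this arc has area $2A$. It contains the half-disc of radius $\min(h,1)$ centered at the origin. Hence $\min(h,1)\le\rho<1$. The upper half of the arc thus lies in $Q_k$, and $a_0=h\le\rho$.

*Straight pixel with $c\ge A$.* We show that $a_0\le A$, which implies $a_0\le\rho$. Suppose $a_0>A$. Let $(x(s),y(s))$ be the shortest curve from $(a_0,0)$ to $(c,1)$. By Lemma 1(a), $y$ is nondecreasing, and $\int x\,dy=A$. At a parameter $s_1$ where $x$ is smallest, we have $x(s_1)\le A<a_0$.

Replace the curve up to parameter $s$ by the vertical segment from $(x(s),0)$ to $(x(s),y(s))$. The area to the left of the new curve is continuous in $s$. It is at most $A$ at $s_1$, and it equals $c\ge A$ at the final parameter. So it equals $A$ for some $s\ge s_1$. That curve is strictly shorter, because the replaced part was not vertical. This contradicts the choice of $a_0$. ∎

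## Appendix B: Proof of Lemma 3

Take $Q_k=[0,1]^2$. The graph of a function of bounded variation is understood to include vertical segments at its jumps.

*Straight pixel.* Let the gates be vertical, with color 1 at the bottom. Put $F=E\cap Q_k$, let $u(x)$ be the length of its vertical slice at $x$, and let $G=\{0<y<u(x)\}$. The traces of $F$ on the gates have lengths $u(0+)$ and $u(1-)$.

Apply Steiner's theorem to the union of $F$, the square $[0,1]\times[-1,0]$, and their mirror images in the line $y=-1$. The contributions of the lines $x=0$ and $x=1$ to the perimeter are unchanged. So $P_k$ is at least the length of the graph of $u$, with equality only if $F=G$.

This graph is admissible for $\ell_k(\tau_k)$, where $\tau_k$ is the pair of trace lengths. The left side of (3) is therefore at least $\Phi_k(\tau_k)\ge\Phi_k(t^*)$. If equality holds, then $\tau_k$ minimizes $\Phi_k$, and $F=G=R_k(\tau_k)=R_k(t^*)$.

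*Corner pixel.* Put the apex at the origin. Let $\sigma_1$ and $\sigma_2$ be the multipliers on the bottom and left gates, with $\sigma_1\ge0$. Let $F$ be the part of $Q_k$ to which $E$ gives the active color, and let $a,b$ be its trace lengths on these gates. Then $P_k$ is the perimeter of $F$ in the open quadrant.

Define $u$ and $G$ as before, so that $u(0+)=b$. Apply Steiner's theorem to the union of $F$ and its mirror image in the horizontal axis. It gives $P_k\ge P'$, where $P'$ is the perimeter of $G$ in the open quadrant. Equality requires $F=G$.

Parametrize the graph of $u$ by arclength as $(x(s),y(s))$, starting at $(0,b)$ and ending with a vertical segment down to $(1,0)$. Then $P'$ is the length of the part where $y>0$. We remove the remaining parts by setting
$$\tilde x(s)=\int_0^s\mathbf 1_{\{y>0\}}\,x' .$$
The curve $(\tilde x,y)$ has length $P'$, and the area below it is $|F|$. It joins $(0,b)$ to $(\tilde a,0)$, where $\tilde a=|\{u>0\}|\ge a$. Writing $\ell_k$ in terms of the legs and using $\sigma_1\ge0$, we obtain
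$$P_k-\sigma_1a-\sigma_2b\ \ge\ \ell_k(\tilde a,b)-\sigma_1\tilde a-\sigma_2b .$$
This proves (3).

Suppose equality holds in (3). Then $F=G$, the legs $(\tilde a,b)$ minimize $\Phi_k$, and $(\tilde x,y)$ is the shortest curve for these legs. This proves (a).

Assume first that $b>0$. By Lemma 1(a), the shortest curve is an arc of the boundary of a convex set. It starts above the bottom side and ends on it, so it meets that side only in a final portion. Hence $\tilde x=x$ wherever $y>0$. Thus $F$ is the region below the shortest curve, and $E\cap Q_k=R_k(t^*)$.

Finally, assume that $b=0$. If $\sigma_2\ge0$, the same argument with the axes exchanged would show that $F$ is a subgraph over the left gate. Since $|F|>0$, this would force $b>0$. So $\sigma_2<0$, which is the second alternative in (b). ∎
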